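# Turning points in Single-Index Models: the minimax price of a non-monotone link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank estimation of the index in the model $Y=g(\beta_0'X)+\varepsilon$ was developed for a monotone link $g$, and Geenens and Simar (2005) proposed to extend it to links that change direction. We determine how many changes of direction any estimator can afford. The dimension is fixed and the errors have bounded variance. The link is bounded, has an overall trend, and has at most $k|I|+\log k$ turning points in every interval $I$. The design density is unknown and lies, on a window, within a small relative distance $\delta>0$ of a constant. No bound is put on its derivatives. Up to a factor $n^{o(1)}$, the minimax error is $n^{-1/2}$ for $k\le\sqrt n$, then $k^{1/2}n^{-3/4}$ for $\sqrt n\le k\le n$, and $k^{1/4}n^{-1/2}$ for $n\le k\le n^2$. Uniform root-$n$ estimation is impossible as soon as $k/\sqrt n\to\infty$, even with Gaussian errors and however small $\delta$ is. For $\delta=0$, in contrast, the parametric rate is attained up to a logarithm for all $k\le n^2$.

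**Key words:** single-index model; index coefficients; minimax lower bound; piecewise monotone link; rough design.

**AMS Classification:** 62G05, 62G08, 62C20.

## 1 Introduction

Consider $n$ independent observations $(X_i,Y_i)\in\mathbf R^p\times\mathbf R$, with $p\ge2$ fixed, from the model
$$Y=g(\beta_0'X)+\varepsilon. \tag{1.1}$$
The link $g$ is unknown. To fix the scale of the index we write $\beta_\theta=(1,\theta)$ and $\beta_0=\beta_{\theta_0}$. The quantity to be estimated is $\theta_0$.

When $g$ is monotone, the maximum rank correlation estimator of Han (1987) is root-$n$ consistent under the regularity conditions of Sherman (1993). Geenens and Simar (2005) remove monotonicity by ranking fitted values in place of indices. The sufficient conditions in their Section 4 cover links made of $k$ monotone pieces, for any finite $k$. Their analysis concerns one fixed link, so it does not show what the additional pieces cost.

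Other approaches to non-monotone links fall into two groups. The first assumes that the link is smooth (Ichimura (1993), Hristache et al (2001)). The second restricts the design. Newey and Ruud (2005) reweight by an estimate of a smooth design density, and Saidi and Kuchibhotla (2026) localize this idea for links of bounded variation. Lanteri et al (2022) treat links that are monotone at coarse scales, under a symmetry or linearity condition on the design. On the minimax side, Gaïffas and Lecué (2007) give rates for the regression function. We know of no earlier minimax rate for the index in terms of the number of turning points.

This paper finds that rate, up to a factor $n^{o(1)}$, for an unknown and nearly uniform design and evenly spread turning points. With $k$ turning points per unit length, it is
$$r=r(n,k)=\begin{cases}n^{-1/2},& k\le n^{1/2},\\ k^{1/2}n^{-3/4},& n^{1/2}\le k\le n,\\ k^{1/4}n^{-1/2},& n\le k\le n^2.\end{cases}\tag{1.2}$$
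The parametric rate is therefore lost at $k\approx\sqrt n$, long before the link can interpolate the data. On the other hand, $\theta_0$ remains estimable far beyond $k=n$, although a link with $n$ monotone pieces can reproduce the ranks of the responses along almost any index.

The lower bound perturbs the design and the regression function together, as in Robins et al (2009), and matches moments, as in Lepski et al (1999). Aronow and Lopatto (2026) and Hou and Li (2026) study the effect of rough designs on other functionals, the former also by moment matching. The difficulty specific to (1.1) is that two candidate indices group the observations in two different ways, and both groupings must be made uninformative at once. We do this with a version of the linear independence of graph homomorphism counts (Lovász (2012); see Dwivedi et al (2026) for bipartite multigraphs). The upper bound uses pairwise tests, as in Birgé (2006). Each test combines quadratic detection statistics (Ingster and Suslina (2003)) with a perfect matching in a random graph (Erdős and Rényi (1964)).

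Section 2 constructs the estimator. Section 3 states and proves the two bounds, and Section 4 examines weaker assumptions. Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 The pairwise comparison estimator

Write $X=(T,W)$, where $T$ is the first regressor. Let $\Theta$ be the closed unit ball of $\mathbf R^{p-1}$, and put
$$\mathcal W=[-2,2]\times\Theta,\qquad c_0=1/\mathrm{vol}(2\mathcal W).$$
Only observations in the window $\mathcal W$ are used. There the design density is close to $c_0$.

The idea is as follows. If the link has strong fine oscillations, two observations with nearly the same true index have correlated responses, and this reveals the index. If it does not, suitably balanced local averages have little bias, and the trend of the link reveals the index.

First replace $Y_i$ by a random sign $Y_i^*$ with conditional mean $\Psi(Y_i)$, where $\Psi(y)=\max\{-1,\min(y/14,1)\}$. Then
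$$E(Y^*\mid X)=h(\beta_0'X),\qquad h(u)=E\,\Psi(g(u)+\varepsilon),$$
and $h$ is monotone wherever $g$ is. Extract two disjoint subsamples whose sizes are independent Poisson variables with mean $n/3$. If there are too few observations, return $0$.

Let $\Theta_n\subset\Theta$ be an $n^{-5}$-net with $O(n^{5(p-1)})$ points, and set
$$\bar r=r\log n\quad(k<n),\qquad \bar r=r(\log n)^{1/4}\quad(k\ge n).$$
We compare, once, each pair $\vartheta_0,\vartheta_1\in\Theta_n$ at distance $t\ge C_1\bar r$. The constants $C_1,C_2,C_3$ are large and depend only on $p$.

**Squares.** Put $U_\iota=\beta_{\vartheta_\iota}'X$ for $\iota=0,1$, and
$$w=(\vartheta_1-\vartheta_0)/t,\qquad L=\lceil8/t\rceil,\qquad s=1/L,$$
so that $t/10\le s\le t/8$. Let $I_l=[ls,(l+1)s)$ for $-L\le l<L$. For $l'\in\{l,l+1\}$ define the *square*
$$S_{ll'}=\{U_0\in I_l,\ U_1\in I_{l'},\ \|W-(w'W)w\|\le1/2\}.$$
On a square $|w'W|\le1/4$, so the square lies in $\mathcal W$. Under Lebesgue measure on it, $(U_0,U_1)$ is uniform on $I_l\times I_{l'}$. The number $\lambda=(n/3)c_0\mathrm{vol}(S_{ll'})$ is the same for all squares, and $\lambda\asymp ns$.

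At *level* $j$, each $I_l$ is cut into $2^j$ equal cells. This cuts each square into $2^j$ *rows* according to $U_0$, and into $2^j$ *columns* according to $U_1$.

**Pair statistics.** Let $\hat h_l$ be the mean of the signs of the first subsample in $S_{ll}$, or $0$ if there are none. Put $K=ks+\log k+1$, let $j_0$ be the smallest $j$ with $2^j\ge\max(\lambda,K)$, and set
$$N_j=2L\lambda^22^{-j},\qquad\tau_j=(\log n/N_j)^{1/2}.$$
In each level-$j$ row of $S_{ll}$ that contains at least two points of the second subsample, multiply the values of $Y^*-\hat h_l$ at the first two points. Let $E_j^0$ be the sum of these products over all rows and all $l$, divided by $N_j$. Define $E_j^1$ in the same way from the columns. With $\max\emptyset=-\infty$, set
$$M^\iota=\max\{E_j^\iota-2C_2\tau_j:\ j\ge j_0,\ \tau_j\le1\}.$$

**Matching statistic.** Let $q=2^{j_*}$ be the largest power of two not exceeding $\lambda/(C_3\log n)$. In each square, select $q$ points of the second subsample, one in each row and one in each column of level $j_*$. The selection depends only on which row–column boxes are occupied, and takes the first point of each selected box. Let $\bar Y_{ll'}$ be the mean of the selected signs, and put
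$$\hat\Lambda=s\sum_{l=-L}^{L-2}(1-|l+1|s)\,(\bar Y_{l,l+1}-\bar Y_{ll}).$$

**Decision.** If $\max(M^0,M^1)>0$, the candidate with the larger $M^\iota$ wins. Otherwise $\vartheta_1$ wins if and only if $|\hat\Lambda|>s/64$. Ties, and cases where a required selection does not exist, go to $\vartheta_0$. The estimator $\hat\theta_n$ is the first point of $\Theta_n$ that wins all its comparisons, or $0$ if there is none.

## 3 Asymptotic theory

For $k\ge3$ and $0\le\delta<1$, we consider all models (1.1) with $\theta_0\in\Theta$ that satisfy the following assumptions.

(1) *The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean $0$ and variance at most $1$.*

(2) *The $X_i$ are i.i.d. with a density $f$ such that $|f/c_0-1|\le\delta$ on $\mathcal W$.*

(3) *The link is continuous and constant on no interval, $|g|\le6$, and $\big|\int_0^1g-\int_{-1}^0g\big|\ge1/2$.*

(4) *There is a set of turning points such that $g$ is monotone on every interval avoiding it, and every bounded interval $I$ contains at most $k|I|+\log k$ of these points.*

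The last condition in (3) keeps the signal from vanishing. Assumption (4) says that the turning points do not pile up, and the term $\log k$ leaves room for random placement. Let
$$R_n(k)=\inf_{\hat\theta}\ \sup\ E\|\hat\theta-\theta_0\|$$
be the minimax risk over this class, randomized estimators included.

**Theorem 3.1.** *Let $0<\delta<1$ and $0<\eta\le1/2$. There is $c=c(p,\delta,\eta)>0$ such that, for all large $n$ and all $3\le k\le n^2$,*
$$R_n(k)\ge c\,r\,(\sqrt n\,r)^{-\eta}.$$
*If $n^{1+\eta}\le k\le n^{2-\eta}$, then $R_n(k)\ge c\,r$. Both bounds still hold when the errors are standard normal, $f$ is positive and $C^\infty$, and $g$ is $C^\infty$ with at most $11k$ critical points.*

**Theorem 3.2.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, all large $n$ and all $3\le k\le n^2$, every model satisfying (1)–(4) has*
$$E\|\hat\theta_n-\theta_0\|\le C(p)\,\bar r.$$

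Together they give, for $0<\delta\le\delta_0$ and $0<\gamma\le2$,
$$R_n(n^\gamma)=n^{-a(\gamma)+o(1)},\qquad a(\gamma)=\min\Big\{\frac12,\ \max\Big(\frac{3-2\gamma}4,\frac{2-\gamma}4\Big)\Big\}.$$
For $n^{1+\eta}\le k\le n^{2-\eta}$, the two bounds differ only by a factor of order $(\log n)^{1/4}$. Moreover, $\sqrt nR_n(k)\to\infty$ whenever $k/\sqrt n\to\infty$, and $R_n(k)\to0$ whenever $k=o(n^2/\log n)$.

### Proof of Theorem 3.1

The errors are standard normal, and constants may depend on $p,\delta,\eta$. Put $\Gamma=\sqrt n\,r\in[1,\sqrt n]$.

We begin with two reductions. Take $g=2\arctan$ and a fixed smooth positive density with finite variance that satisfies (2). Two parameters at distance $cn^{-1/2}$ give sample laws with Kullback–Leibler divergence $O(c^2)$. Hence $R_n(k)\ge cn^{-1/2}$, and we may assume that $\Gamma$ exceeds any given constant. In particular $k>\sqrt n$.

We may also assume $k\le n^{2-\eta}$. Indeed, the class grows with $k$, the second bound at $k=n^{2-\eta}$ is $cn^{-\eta/4}$, and $r\Gamma^{-\eta}\le n^{-\eta/2}$ always holds.

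Let $J=\lceil4/\eta\rceil$. The construction uses positive numbers $\mu,A,t,m$ with
$$\mu\le\frac1{4J^2},\qquad A\le\frac1{4J},\qquad t\le c_1\mu A,\qquad 1/t\in\mathbf N,\quad mt\in\mathbf N,$$
where $c_1\le1$ is fixed in Step 2. The two hypotheses are $\vartheta_0=0$ and $\vartheta_1=(t/2,0,\dots,0)$. On $2\mathcal W$, the indices $U_\iota=\beta_{\vartheta_\iota}'X$ lie in $(-5,5)$ and differ by at most $t$.

**Step 1: the design.** Cut $[-5,5)$ into cells of length $1/m$. The *height* $H(u)=\lfloor u/t\rfloor$ is constant on each cell. A point of $2\mathcal W$ has a *row*, which is the cell of $U_0$, and a *column*, which is the cell of $U_1$. It also has a *colour*
$$v=H(U_1)-H(U_0)\in\{-1,0,1\}.$$
The design sample thus defines a bipartite multigraph. Its vertices are the occupied rows and columns, and its edges are the observations.

A *pattern* is a connected bipartite multigraph $F$ with between $1$ and $J$ edges. Its two sides are marked as rows and columns. Its edges have colours in $\{-1,0,1\}$ of the form $H(\text{column})-H(\text{row})$, for some integer function $H$ on the vertices. This function is unique up to an additive constant. Let $\mathcal F$ be the finite set of isomorphism classes of patterns with a distinguished vertex $x$.

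Given weights $z(a,a',v)$, with *labels* $a,a'\in\{1,\dots,d\}$, define
$$\hom_{F,x}(a)=\sum_{\phi:\ \phi(x)=a}\ \prod_{\text{edges of }F}z\big(\phi(\text{row}),\phi(\text{column}),\text{colour}\big),\tag{3.1}$$
where $\phi$ ranges over the labellings of the vertices of $F$. By Lemma A.1, we can fix $d$ and weights in $(1,1+\delta/2)$ for which these functions of $a$ are linearly independent. Normalize them to probability vectors $\pi_{F,x}$, and choose dual functions $\psi_{F,x}$ with
$$\sum_a\pi_{F',x'}(a)\,\psi_{F,x}(a)=1\{(F,x)=(F',x')\}.\tag{3.2}$$
These objects depend only on $J$ and $\delta$.

Now give a label to every row and every column. At a point of $2\mathcal W$ with row label $a$, column label $a'$ and colour $v$, put $\tilde f=c_0z(a,a',v)$. Put $\tilde f=0$ elsewhere. The design density is $f=\tilde f/\int\tilde f$, and $|f/c_0-1|\le\delta/2$ on $2\mathcal W$.

Under both hypotheses, draw the labelling with probability proportional to $(\int\tilde f)^n$. Then $\mathbf X=(X_1,\dots,X_n)$ has the same law under both. Given $\mathbf X$, the labelling has probability proportional to $\prod_i\tilde f(X_i)$. This has two consequences:

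- the labels of distinct components of the graph are conditionally independent;
- in a component $F$ with at most $J$ edges, the label of the vertex $x$ has conditional law $\pi_{F,x}$.

**Step 2: the links.** Let $Q$ be the law on $\{0,\dots,J\}$ with $Q(i)=\mu$ for $i\ge1$. Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials for the nodes $0,\dots,J$. For real $y$, define the signed measure
$$Q_y(i)=\sum_jQ(j)\,\ell_i(j+y/A).$$
It has total mass one, and for every polynomial $P$ of degree at most $J$,
$$\sum_iQ_y(i)P(iA-y)=\sum_jQ(j)P(jA).\tag{3.3}$$
Also $Q_0=Q$, and $|Q_y(i)-Q(i)|\le C|y|/A$ for $|y|\le JA$.

Put $y(F,x)=t\{\min_FH-H(x)\}$, which has absolute value at most $Jt$. For each label $a$, set
$$Q^a=Q+\sum_{(F,x)\in\mathcal F}\psi_{F,x}(a)\,(Q_{y(F,x)}-Q).$$
Since $t\le c_1\mu A$, a small enough $c_1$ gives $|Q^a(i)-Q(i)|\le\mu$ for all $a$ and $i$. So $Q^a$ is a probability law, and it puts mass at most $2J\mu$ outside $0$.

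On each cell, let the link be $tH+\rho$. Given the labels, the variables $\rho$ of the different cells are independent, and $\rho/A$ has law $Q^a$. Under $\vartheta_0$, $a$ is the row label of the cell. Under $\vartheta_1$, it is the column label.

Consider an observation $i$ in a component $F$ with at most $J$ edges. Let $x$ be its row under $\vartheta_0$, and its column under $\vartheta_1$. By (3.2), the conditional law of $\rho_x/A$ given $\mathbf X$ is $Q_{y(F,x)}$. By (3.3), for $\iota=0,1$ and $\deg P\le J$,
$$E_\iota\Big[P\big(g(\beta_{\vartheta_\iota}'X_i)-t\min_FH\big)\,\Big|\,\mathbf X\Big]=\sum_jQ(j)P(jA).\tag{3.4}$$
The right side does not depend on $\iota$. On every small component, therefore, each regression value has the same first $J$ conditional moments under the two hypotheses.

**Step 3: distance between the hypotheses.** Given $\mathbf X$, the responses in distinct components are independent under either hypothesis. Fix a component with $\nu$ edges. Subtract the known number $tH(\beta_{\vartheta_0}'X_i)$ from each of its responses. This leaves a vector $\Delta+\varepsilon\in\mathbf R^\nu$.

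Under $\vartheta_0$, $\Delta_i$ is the $\rho$ of the row of observation $i$. Under $\vartheta_1$, it is $tv_i$ plus the $\rho$ of its column. In both cases $|\Delta_i|\le(J+1)A\le1$ and $E_\iota|\Delta_i|\le C\mu A$, where expectations are conditional on $\mathbf X$. Hence, for every multi-index $\alpha\ne0$,
$$|E_\iota\Delta^\alpha|\le C\mu A\,\{(J+1)A\}^{|\alpha|-1}.\tag{3.5}$$

Let $D_\iota$ be the density of $\Delta+\varepsilon$ with respect to $N(0,I_\nu)$. Its Hermite expansion is
$$D_\iota=\sum_\alpha E_\iota(\Delta^\alpha)\,\mathrm{He}_\alpha/\alpha!,$$
where the $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. Let $\mathsf h^2$ be the squared Hellinger distance between the two laws of $\Delta+\varepsilon$. Since $\sum_\alpha1/\alpha!=e^\nu$, (3.5) gives, for every $\nu$,
$$\mathsf h^2\le2\|D_0-1\|_2^2+2\|D_1-1\|_2^2\le Ce^\nu\mu^2A^2.$$

Now let $\nu\le J$. Under $\vartheta_0$ we have $\Delta=0$ with probability at least $1-2J^2\mu\ge1/2$. So $D_0\ge1/2$, and
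$$\mathsf h^2\le2\sum_\alpha(E_0\Delta^\alpha-E_1\Delta^\alpha)^2/\alpha!.$$
By (3.4), every term with $|\alpha|\le J$ that involves a single coordinate vanishes. By (3.5), it follows that $\mathsf h^2\le C\mu^2A^{2J+2}$ if $\nu=1$, and $\mathsf h^2\le C\mu^2A^4$ if $2\le\nu\le J$.

It remains to count components. Given the labels, the $X_i$ are i.i.d., and each row or column has probability at most $C/m$. The observations of a component can be joined by a tree in which neighbours share a row or a column. By Cayley's formula, the expected number of components with $\nu$ edges is at most
$$\binom n\nu\nu^{\nu-2}(C/m)^{\nu-1}\le n(C'n/m)^{\nu-1}.$$
The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. If $m/n$ exceeds a constant, the two mixture laws of the whole sample therefore satisfy
$$\mathrm{TV}^2\le Cn\mu^2A^2\Big\{A^{2J}+\frac nmA^2+\Big(\frac nm\Big)^J\Big\}.\tag{3.6}$$

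**Step 4: choice of the parameters.** For small constants $c_2,c_3$, put
$$m_0=\max(k,n\Gamma^\eta),\qquad\mu=c_2k/m_0,\qquad A=c_3\max(\Gamma^{-1},r).$$
Let $1/t=\lceil1/(c_1\mu A)\rceil$. The next two paragraphs show that $\mu A\ge cn^{-1/2}$. We can therefore take for $m$ a multiple of $1/t$ in $[m_0,2m_0]$.

Suppose $k\le n$. Then $k=\Gamma^2\sqrt n$, $A=c_3/\Gamma$ and $\mu A=c_2c_3r\Gamma^{-\eta}$. Thus $n\mu^2A^2\le c_3^2\Gamma^2$, and each term in the braces of (3.6) is at most $\Gamma^{-2}$.

Suppose $n\le k\le n^{2-\eta}$. Then $\Gamma=k^{1/4}$ and $A=c_3r\le n^{-\eta/4}$. We have $\mu A\ge c_2c_3r\Gamma^{-\eta}$, and $\mu A=c_2c_3r$ if $k\ge n^{1+\eta}$. The first and third terms in the braces are at most $1/n$, while $n\mu^2A^2\le c_3^2n$. The middle term contributes at most $Cn^2A^4/m\le Cc_3^4$.

In both cases $\mathrm{TV}^2\le Cc_3^2$. We choose $c_3$ so that $\mathrm{TV}\le1/5$.

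**Step 5: membership in the class.** Extend each step link by constants outside $[-5,5)$. Convolve it with a smooth kernel that is supported on $[-\xi,\xi]$ and strictly unimodal there. Then add $\xi\zeta(u)$, where $\zeta$ is a fixed bounded smooth function with $\zeta'>0$ everywhere and $\zeta'=1$ on $[-6,6]$. Convolve $f$ with a normal density of scale $\xi$.

The priors have finite support. For small enough $\xi$, these changes move every sample law by at most $1/40$ in total variation, and (2) holds. The staircase $tH$ has $\int_0^1tH-\int_{-1}^0tH=1$, and $0\le\rho\le1/4$, so (3) holds too.

The smoothed link has two critical points within $\xi$ of each downward jump, and no others. A downward jump can occur only at the right end of a cell with $\rho\ne0$. Cover $[-5,5]$ by at most $41k$ blocks of length $(\log k)/(4k)$. Given the labels, the number of such right ends in a block is a sum of independent indicators. Its mean is at most
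$$2J\mu\{m(\log k)/(4k)+1\}\le3Jc_2\log k.$$
By Chernoff's bound, it exceeds $(\log k)/8$ with probability at most $(24eJc_2)^{(\log k)/8}$. For small $c_2$ this is at most $k^{-2}$.

For small $\xi$, an interval $I$ enlarged by $\xi$ on each side meets at most $4k|I|/\log k+3$ blocks. With probability at least $1-41/k$, every $I$ therefore contains at most $k|I|+\frac34\log k$ critical points. On this event (4) holds, and there are at most $11k$ critical points in all.

We now have two priors, each giving mass at least $9/10$ to the class, whose mixtures are within $1/4$ in total variation. Their parameters are $t/2$ apart. For any estimator, some model in the class therefore has $P(\|\hat\theta-\theta_0\|\ge t/4)\ge1/4$. Thus $R_n(k)\ge t/16\ge c\mu A$, and Step 4 gives both assertions. $\square$

### Proof of Theorem 3.2

Assume $\delta\le1/3$. The constants $C$ depend only on $p$, and the constants $\kappa_i$ are absolute.

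**Step 1: reductions.** We have $|14h-g|\le E(|\varepsilon|-8)_+\le1/32$. By (3),
$$G=\int_0^1h-\int_{-1}^0h\quad\text{satisfies}\quad|G|\ge1/32.$$
The variation of $h$ on $[-3,3]$ is $O(n^2)$. Moving $\theta_0$ to the nearest point of $\Theta_n$ therefore changes the law of the data used by the estimator by $O(n^{-2})$ in total variation. We may thus assume $\theta_0\in\Theta_n$. At an exponentially small cost in probability, we may also treat the two subsamples as independent Poisson processes.

We show that $\theta_0$ wins each of its comparisons with probability $1-O(n^{-5p})$, which we call *high probability*. This suffices. Outside an event of probability $O(n^{-2})$, $\theta_0$ then wins all its comparisons, and every point at distance at least $C_1\bar r$ from it loses one.

Fix a comparison that involves $\theta_0$. We take $C_1\ge10$, so that $s\ge n^{-1/2}\log n$. By (2), the conditional density of $(U_0,U_1)$ in any square, row, column or box, relative to the uniform density, lies in $[1/2,2]$ and within $3\delta$ of $1$.

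Let $b_{l,j}$ be the Lebesgue average over $I_l$ of the absolute difference between $h$ and its level-$j$ cell averages. Let $\sigma_{l,j}^2$ be the variance, given $X\in S_{ll}$, of the conditional mean of $Y^*$ given the level-$j$ cell of the true index. Denote by $b_j$ and $\sigma_j$ the root mean squares of $b_{l,j}$ and $\sigma_{l,j}$ over $l$. Each $I_l$ contains at most $K-1$ turning points. Lemma A.2 and Minkowski's inequality give, for $0\le j\le j_0$,
$$b_j\le\kappa_1\Big\{\min(1,K2^{-j})^{1/2}\sigma_{j_0}+\sum_{i>j_0}(K2^{-i})^{1/2}\sigma_i\Big\}.\tag{3.7}$$

**Step 2: the pair statistics.** Suppose $\theta_0=\vartheta_0$. The other case follows by exchanging rows and columns.

Let $j\ge j_0$ with $\tau_j\le1$, and condition on the first subsample. A row contains at least two points with probability between absolute multiples of $\lambda^24^{-j}$. In that event its product has mean $(h_R-\hat h_l)^2$, where $h_R$ is the mean of $Y^*$ in the row. There are $2L2^j$ rows. So the mean of $E_j^0$ is, within absolute factors, the average of $(h_R-\hat h_l)^2$ over the rows. A variance is at most the second moment about any constant, so this mean is at least $\kappa_2\sigma_j^2$, with $\kappa_2\le1$.

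Let $\bar h_l$ be the Lebesgue average of $h$ on $I_l$. The mean of $Y^*$ in any column of $S_{ll}$, or in $S_{ll}$ itself, is within $3\delta b_{l,0}$ of $\bar h_l$. With high probability, every $\hat h_l$ is within $C(\log n/\lambda)^{1/2}$ of the mean of $Y^*$ in $S_{ll}$. The mean of $E_j^1$ is then at most $\kappa_3\delta^2b_0^2+C\log n/\lambda$. Here
$$\log n/\lambda\le Cn^{-1/2}\le C\tau_{j_0},$$
because $2^{j_0}\ge\lambda$.

The products in distinct rows are independent and bounded by $4$. Their total variance is at most $CN_j$, and $N_j\ge\log n$. The same is true for the columns. If $C_2\ge1$ is large enough, Bernstein's inequality gives, with high probability and at all the levels used,
$$E_j^0\ge\kappa_2\sigma_j^2-C_2\tau_j,\qquad E_j^1\le\kappa_3\delta^2b_0^2+C_2\tau_j.\tag{3.8}$$

Write $M_+=\max(M^0,0)$. The first inequality in (3.8) gives
$$\sigma_j^2\le(M_++3C_2\tau_j)/\kappa_2.$$
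This holds for every $j\ge j_0$, because $\sigma_j\le1$ covers the levels with $\tau_j>1$. Since $\tau_i=2^{(i-j_0)/2}\tau_{j_0}$ and $K\le2^{j_0}$, the series in (3.7) is dominated by a geometric one. We obtain
$$b_j^2\le\kappa_4\min(1,K2^{-j})\,(M_++C_2\tau_{j_0}),\qquad0\le j\le j_0.\tag{3.9}$$
Choose $\delta_0\le1/3$ with $\kappa_3\kappa_4\delta_0^2\le1/2$. The second inequality in (3.8), together with (3.9) at $j=0$, yields
$$M^1\le\tfrac12M_+-\tfrac12C_2\tau_{j_0}<M_+.$$
So if the pair statistics decide the comparison, they decide it correctly. If they do not, then $M_+=0$, and (3.9) gives
$$b_{j_*}^2\le C\min(1,K/q)\,\tau_{j_0}.\tag{3.10}$$

**Step 3: the matching statistic.** The $q^2$ boxes of a square are empty independently, each with probability at most $\exp\{-2\lambda/(3q^2)\}$. If no selection exists, Hall's theorem gives $a$ rows and $q-a+1$ columns whose common boxes are all empty. Put $u=\min(a,q-a+1)$. There are at most $q^{2u}$ choices of such rows and columns, and they involve at least $uq/2$ boxes. The probability of failure is therefore at most
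$$2\sum_{u\ge1}\{q^2e^{-\lambda/(3q)}\}^u.$$
Since $\lambda/q\ge C_3\log n$, all the selections exist with high probability when $C_3$ is large.

Condition on the numbers of points in the boxes. The selected signs are then independent, and each cell of the true index is used exactly once in each square. If $\theta_0=\vartheta_0$, the mean of $\bar Y_{ll'}$ is within $3\delta b_{l,j_*}$ of $\bar h_l$. If $\theta_0=\vartheta_1$, it is within $3\delta b_{l',j_*}$ of $\bar h_{l'}$. Summation by parts gives
$$\sum_{l=-L}^{L-2}(1-|l+1|s)(\bar h_{l+1}-\bar h_l)=G.$$
The statistic $\hat\Lambda$ combines at most $4Lq$ signs, with coefficients at most $s/q$ in absolute value, and $q\asymp ns/\log n$. When $\theta_0=\vartheta_\iota$, Hoeffding's inequality gives, with high probability,
$$|\hat\Lambda-\iota sG|\le6\delta s\sum_lb_{l,j_*}+Cn^{-1/2}\log n\le12\delta b_{j_*}+Cn^{-1/2}\log n.\tag{3.11}$$

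**Step 4: the rate.** Since $s\ge n^{-1/2}\log n$, we have $K\le Cs\max(k,\sqrt n)$ and $2^{j_0}\le Cs\max(n,k)$. Therefore
$$\frac Kq\le C\,\frac{\max(k,\sqrt n)\log n}n,\qquad\tau_{j_0}\le C\,\frac{\{\max(n,k)\log n\}^{1/2}}n.$$
When (3.10) holds, this gives $b_{j_*}\le Cr(\log n)^{3/4}$ for $k<n$, and $b_{j_*}\le Cr(\log n)^{1/4}$ for $k\ge n$. The right side of (3.11) is then at most $C\bar r$, with $C$ independent of $C_1$. For large $C_1$ this is less than $s/64$. Since $|G|\ge1/32$, the matching statistic selects $\theta_0$. $\square$

## 4 Variants of assumptions 2 and 4

The next statement separates the roles of the design and of the position of the turning points.

**Proposition 4.1.** *Assume (1) and (3), let $n$ be large, and let $3\le k\le n^2$.*

*(i) Under (4), and (2) with $\delta=0$, the minimax risk is at most $Cn^{-1/2}\log n$.*

*(ii) Let (2) hold with any fixed $\delta<1$, and let $g$ have at most $k$ turning points in $[-3,3]$, placed arbitrarily. Then the minimax risk is at most $C(n^{-1/2}+k/n)\log n$.*

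*(iii) Assume (4), and replace (2) by the following condition. On $\mathcal W$, $f$ lies between two known positive constants, and $\mathcal W$ has a fixed, known, finite partition into sets of positive volume on each of which $\sup f/\inf f\le1+\delta_0/3$. Then the minimax risk is at most $C\bar r$.*

*The constants $C$ do not depend on $n$ or $k$.*

*Proof.* For (i) and (ii), decide each comparison by $\hat\Lambda$ alone, and replace $\bar r$ by the stated rate. In (i), the bias term of (3.11) vanishes. In (ii), Step 3 applies with constants that depend on $\delta$. The bias is at most a constant times $s\sum_lb_{l,j_*}$. This quantity is at most $s/q$ times the variation of $h$ on $[-1,1]$, which is $O(k\log n/n)$.

For (iii), let $\underline f$ be the known lower bound for $f$. Use half of the sample to estimate the average of $f$ on each set of the partition. The estimates $\hat f$ are correct within a factor $1+\delta_0/3$, except with exponentially small probability. Keep each remaining observation in $\mathcal W$ with probability $\underline f/(2\hat f)$. The intensity of the retained points is within relative distance $\delta_0$ of a known constant. The proof of Theorem 3.2 uses nothing else about the design. $\square$

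Part (i) shows that the loss of rate comes from the turning points and the unknown design together. Part (ii), with Theorem 3.1 applied to $k/11$, shows that the threshold $\sqrt n$ does not depend on the size of $\delta\in(0,1)$ or on the spacing of the turning points, up to a logarithm in the risk. Part (iii) covers every class of densities that are bounded above and away from zero on $\mathcal W$ and share a modulus of continuity there.

## 5 Conclusion

Under an unknown, nearly uniform design, the cost of dropping monotonicity is given by (1.2), up to a factor $n^{o(1)}$. About $\sqrt n$ turning points cost at most a logarithm. Beyond that number the rate deteriorates in two phases, and its exponent reaches zero at $n^2$.

The least favourable models have Gaussian errors, a smooth positive design density and a smooth link with finitely many critical points. They are thus of the kind considered in Section 4 of Geenens and Simar (2005). No choice of bandwidth, and no other estimator, can give a root-$n$ guarantee that is uniform over such models once $k/\sqrt n\to\infty$. This is a minimax statement, and it does not rule out root-$n$ limits at a fixed model.

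The result has three limitations. The factor $n^{o(1)}$ between the bounds is not determined. The estimator uses $k$ and a fine grid, so it serves to establish the rate and is not intended for practice. Finally, for $k$ above $\sqrt n$ the matching upper bound needs evenly spread turning points and a design density with small local oscillation. Discrete regressors are not covered, and we do not claim that the exponents remain the same without these conditions.

## APPENDIX

**Lemma A.1.** *For every $J$ and $\delta>0$, there are $d$ and weights $z(a,a',v)\in(1,1+\delta/2)$ such that the functions $\hom_{F,x}$, $(F,x)\in\mathcal F$, defined in (3.1) are linearly independent.*

*Proof.* Take vertex-disjoint representatives of the classes in $\mathcal F$, and use all their vertices as labels. Let $a_{F,x}$ be the distinguished vertex of the representative of $(F,x)$. The determinant of the square matrix
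$$\big[\hom_{F',x'}(a_{F,x})\big]_{(F,x),(F',x')}$$
is a polynomial in the weights. A nonzero polynomial cannot vanish on an open box, so it suffices to show that this polynomial is nonzero.

Set $z(a,a',v)=0$ unless $a$ is a row and $a'$ a column of the same representative, joined by an edge of colour $v$. Keep the other weights as indeterminates. Patterns are connected, so the matrix entries with first index $(F,x)$ involve only the indeterminates of that representative.

Consider the monomial obtained by multiplying the weights of all edges of all representatives, with multiplicity. Its coefficient in the determinant is $\det N$, where $N_{(F,x),(F',x')}$ counts the maps from the vertices of $F'$ to those of $F$ that

- send $x'$ to $x$,
- preserve sides and colours, and
- carry the edge multiset of $F'$ onto that of $F$.

Such a map is onto the vertices of $F$. Hence $F'$ has at least as many vertices as $F$, and in the case of equality the map is an isomorphism. If the classes are ordered by their number of vertices, $N$ is triangular with positive diagonal. Thus $\det N\ne0$. $\square$

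**Lemma A.2.** *Let $h$ be bounded on $[0,1)$, and monotone on every interval that avoids a given set of at most $K-1$ points. Let $\omega$ be a probability density on $[0,1)$ with values in $[1/2,2]$. Let $P_j$ denote conditional expectation under $\omega$ given the dyadic cell of length $2^{-j}$, and put $\sigma_j=\|P_jh-P_0h\|_{L^2(\omega)}$. Let $b_j$ be the Lebesgue $L^1$ distance between $h$ and its Lebesgue averages on these cells. Then, for $0\le j\le j_0$ and an absolute constant $\kappa_1$,*
$$b_j\le\kappa_1\Big\{\min(1,K2^{-j})^{1/2}\sigma_{j_0}+\sum_{i>j_0}(K2^{-i})^{1/2}\sigma_i\Big\}.$$

*Proof.* Subtract a constant so that $P_0h=0$. The level-$j$ cells that contain none of the given points form at most $K$ runs of consecutive cells, and $h$ is monotone on each run. Let $B$ be the union of the cells that contain a given point and of the first and last cells of every run. It consists of at most $3K$ cells.

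The oscillations of $h$ on the interior cells of a run add up to at most the absolute difference between its averages on the two end cells. The interior cells therefore contribute to $b_j$ at most the integral of $|h|$ over those end cells. A cell of $B$ contributes at most twice the integral of $|h|$ over that cell. With $\chi=1_B\,\mathrm{sign}(h)$, we get
$$b_j\le3\int_B|h|\le6\int\chi h\,\omega.$$
By orthogonality of martingale differences in $L^2(\omega)$,
$$\int\chi h\,\omega=\langle P_{j_0}\chi,P_{j_0}h\rangle+\sum_{i>j_0}\langle(P_i-P_{i-1})\chi,P_ih\rangle.$$
We have $\|P_{j_0}\chi\|^2\le\|\chi\|^2\le\min(1,6K2^{-j})$. Since $h$ is piecewise monotone, $\chi$ is a step function with $O(K)$ jumps. The difference $(P_i-P_{i-1})\chi$ is bounded by $2$ and vanishes on every cell of level $i-1$ without a jump. Its squared norm is therefore $O(K2^{-i})$. The Cauchy–Schwarz inequality completes the proof. $\square$
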